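# The critical memory of the modified BFGS method with nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the modified BFGS method with a shift of order $\|g_k\|^\mu$ and a max-type Armijo line search of memory $M\ge1$. If the gradient is Lipschitz and the level set is bounded, the method is known to satisfy $\liminf\|g_k\|=0$. Under these assumptions, we ask whether the reference value of the line search must tend to a critical value. In one variable, this holds if and only if $4\mu\cos^2(\pi/(M+1))<1$. In $n\ge2$ variables and for $\mu\le1/4$, the least memory for which it can fail lies between $1/9$ and $6$ times $\mu^{-1}\log(2+1/(n\mu))$. For convex objectives, the function values converge to the minimum when $\mu(M-1)<1$, and need not converge when $\mu\ge1$ and $M\ge2$.

*Keywords:* Non-convex minimization; Modified BFGS method; Nonmonotone line search; Global convergence; Counterexample

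## 1. Introduction

We study the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $f$ has a Lipschitz gradient $g$ and the initial level set is bounded. For iterates $x_k$, write $f_k=f(x_k)$ and $g_k=g(x_k)$.

The standard BFGS method can fail on (1.1) when $f$ is not convex (see [2,4,13]). Li and Fukushima [8] obtained

$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.2}$$

for a modified method (MBFGS), whose secant equation contains a shift proportional to a power $\|g_k\|^\mu$ of the gradient norm.

The line search of Grippo, Lampariello and Lucidi [5] compares a trial value with a reference value $R_k$, the largest of up to $M+1$ recent function values. Nonmonotone BFGS methods for convex problems were analyzed in [6,10]. Xiao, Sun and Wang [15] combined this search with the MBFGS update and stated (1.2) without convexity. Zhou and Zhang [16] treated a modified Armijo rule.

In a monotone method, (1.2) forces $f_k$ to converge to a critical value. A nonmonotone method, however, might approach a minimizer and then return to a much higher level, again and again. The analysis in [5] excludes this through the bound $\|d_k\|\le c\|g_k\|$ on the search direction. The recent general framework [11] assumes vanishing steps, or a decrease term that controls their length. Neither property is built into the MBFGS method. Mannel [12] obtains stationarity of all cluster points, but for a different update and a monotone search. Convergence of $f_k$ is asserted in [15], after Assumption 3.2, but it does not follow from the argument given there.

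In this paper, we ask: *for which $\mu$ and $M$ must $R_k$ tend to a critical value?* To our knowledge, no relation between these two parameters has been required in earlier work. We prove the following.

* For $n=1$ and $M\ge1$, the exact condition is $4\mu\cos^2(\pi/(M+1))<1$. Every memory is therefore allowed when $\mu\le1/4$.
* For $n\ge2$, no exponent allows every memory. If $\mu\le1/4$, the critical memory is $\mu^{-1}\log(2+1/(n\mu))$ up to absolute constant factors.
* For convex $f$, we have $f_k\to\min f$ if $\mu(M-1)<1$. If $\mu\ge1$ and $M\ge2$, this can fail for a convex function with a unique minimizer.

The last case includes the values $\mu=4$, $M=5$ used in [15]. Thus (1.2) is correct, but the asserted convergence of $f_k$ is false in general.

Section 2 states the algorithm and the question. Section 3 gives sufficient conditions, Section 4 constructs the counterexamples, and Section 5 concludes. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm.

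## 2. Algorithm

Fix $\bar C,\mu>0$ and $\delta,\rho\in(0,1)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, put

$$y_k^*=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\Big\},\tag{2.1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}.\tag{2.2}$$

The definition of $t_k$ in [15] is printed with exponent $-\mu$, but the estimates there use $+\mu$, as we do. Let $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M\}$, and set $R_k=\max_{0\le j\le m(k)}f_{k-j}$.

**Algorithm 2.1** (see [15]).

**Step 0.** Take $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2.** Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ for which

$$f(x_k+\alpha_kd_k)\le R_k+\delta\alpha_kg_k^Td_k.\tag{2.3}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, apply (2.2), increase $k$ and return to Step 1.

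We consider only infinite runs. By (2.3), $R_k$ is nonincreasing, and its limit is $R_\infty=\limsup f_k$. The property of interest is

$$\{x_k\}\text{ has an accumulation point }x^*\text{ with }g(x^*)=0\text{ and }f(x^*)=R_\infty.\tag{2.4}$$

If every stationary point is a global minimizer, (2.4) says that $f_k\to\min f$. For $M=0$ it is equivalent to (1.2), so from now on $M\ge1$.

**Definition 2.1.** The memory $M$ is *safe* for $(n,\mu)$ if (2.4) holds for every run under Assumptions 3.1 and 3.2 below, whatever the other parameters are. The least unsafe memory is denoted by $M_n(\mu)$, with $M_n(\mu)=\infty$ if there is none.

## 3. Convergence analysis

We work under the following assumptions.

**Assumption 3.1.** The set $\mathcal L_0=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2.** The gradient $g$ is Lipschitz on $\mathbf R^n$ with constant $L$.

All iterates lie in $\mathcal L_0$. Let $\Gamma$ bound $\|g\|$ there, let $H_k=B_k^{-1}$, and define

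$$q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad \eta_k=\frac{s_k^Ty_k^*}{\|s_k\|^2},\qquad \nu_k=\frac{\|y_k^*\|^2}{s_k^Ty_k^*},$$

$$a_k=\log\frac{\Gamma}{\|g_k\|},\qquad p_k=\max\{0,-\log q_k\},\qquad \Phi_k=\log\det(I+H_k).$$

These quantities are nonnegative. In this section, $c$ denotes positive constants that may depend on the run but not on the iteration index. From (2.1) we have $\|y_k^*\|\le c\|s_k\|$ and $\min\{\eta_k,t_k\}\ge\bar C\|g_k\|^\mu$. Hence

$$\eta_k,\ t_k\le c,\qquad \eta_k^{-1},\ t_k^{-1},\ \nu_k\le c\,\mathrm e^{\mu a_k}.\tag{3.1}$$

The first lemma shows that growth of the gradient has to be paid for out of $\Phi_k$. This potential is a variant of the trace and determinant technique of [1,14].

**Lemma 3.1.** *For all $k$,*

$$a_{k+1}\ge a_k-p_k-c,\tag{3.2}$$

$$\Phi_{k+1}\le\Phi_k-p_k+\log\frac{1+\nu_k}{\eta_k}\le\Phi_k-p_k+2\mu a_k+c.\tag{3.3}$$

**Proof.** We drop the index $k$. Since $q\|d\|^2=-g^Td$, we have $\|s\|\le\|d\|\le\|g\|/q$. Thus $\|g_{k+1}\|\le(1+L/q)\|g\|$, which gives (3.2).

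The matrix $B'=B-Bss^TB/(s^TBs)$ is positive semidefinite. The rank-one determinant formula gives

$$\frac{\det(I+B')}{\det(I+B)}=\frac{s^TB(I+B)^{-1}s}{s^TBs}\le\frac{\min\{1,q\}}q,\qquad \frac{\det(I+B_{k+1})}{\det(I+B')}\le1+\nu.$$

Also $\det B_{k+1}=(\eta/q)\det B$ and $\det(I+H)=\det(I+B)/\det B$. Together with (3.1), these relations give (3.3). □

The next lemma contains (1.2). Its proof combines the averaging idea of [1] with the usual division into blocks of iterations (see [3]).

**Lemma 3.2.** *We have $K^{-1}\sum_{k<K}(a_k+p_k+\nu_k)\to\infty$ as $K\to\infty$. Moreover, $\{a_k\}$ is unbounded.*

**Proof.** Suppose that the sum is at most $cK$ for infinitely many $K$. Put $\beta_k=\|B_ks_k\|^2/(s_k^TB_ks_k)$. Taking traces in (2.2) gives $\sum_{k<K}\beta_k\le cK$ for these $K$.

A step rejected by (2.3) also fails the monotone Armijo test, so $\alpha_k\ge\min\{1,2\rho(1-\delta)q_k/L\}$. Consequently,

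$$-g_k^Ts_k=\alpha_k\|g_k\|^2/\beta_k\ge c^{-1}\mathrm e^{-2a_k-p_k}/\beta_k.$$

Form $\lfloor K/(M+1)\rfloor$ disjoint blocks of $M+1$ consecutive indices below $K$. On at least half of them, $a_k$, $p_k$ and $\beta_k$ are bounded by a constant independent of $K$. If such a block starts at $k$, then (2.3) gives $R_{k+M+1}\le R_k-c^{-1}$. For large $K$ this contradicts the lower boundedness of $f$.

If $a_k$ were bounded, then $\nu_k$ would be bounded by (3.1), and (3.3) would give $\sum_{k<K}p_k\le cK$. This contradicts the first assertion. □

**Lemma 3.3.** *Let $A_k=\max_{j\le k}a_j$. Then*

$$p_k\le4\mu A_k+c,\qquad \Phi_k\le2(n+1)\mu A_k+c.\tag{3.4}$$

**Proof.** Let $P_k=H_k-d_kd_k^T/(g_k^TH_kg_k)$. Then $P_kg_k=0$ and

$$v^TP_kv=\min_{\xi\in\mathbf R}(v+\xi g_k)^TH_k(v+\xi g_k).$$

Write $s,y^*,t$ for $s_k,y_k^*,t_k$, and put $V=I-y^*s^T/(s^Ty^*)$. Since $V^Td_k=0$, the inverse form of (2.2) becomes

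$$H_{k+1}=V^TP_kV+\frac{ss^T}{s^Ty^*}.\tag{3.5}$$

Given $v$, put $D=t\|s\|^2-g_k^Ts>t\|s\|^2$ and $\xi=s^Tv/D$. From $g_{k+1}=g_k+y^*-ts$ we get

$$s^T(v+\xi g_{k+1})=\xi s^Ty^*,\qquad V(v+\xi g_{k+1})=v-\xi ts+\xi g_k.$$

Hence, with $Q=\max\{\|P_k\|,\eta_k/t^2\}$,

$$v^TP_{k+1}v\le Q\big(\|v-\xi ts\|^2+\xi^2t^2\|s\|^2\big)=Q\big(\|v\|^2-2\xi^2t(D-t\|s\|^2)\big)\le Q\|v\|^2.$$

By induction and (3.1), $\|P_k\|\le c\,\mathrm e^{2\mu A_k}$. Since $\|V\|\le c\,\mathrm e^{\mu a_k}$, formula (3.5) gives $\|H_k\|\le c\,\mathrm e^{4\mu A_k}$. This bounds $p_k$, because $1/q_k\le\|H_k\|$.

Finally, $H_k-P_k$ has rank one, so all eigenvalues of $H_k$ except the largest are at most $\|P_k\|$. This bounds $\Phi_k$. □

The one-dimensional case is governed by the sequence

$$u_0=0,\qquad u_1=1,\qquad u_{j+1}=u_j-\mu u_{j-1}.\tag{3.6}$$

The following fact about it is classical. The same positivity question produces the numbers $4\cos^2(\pi/j)$ in Jones's index theorem [7].

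**Lemma 3.4.** *The numbers $u_1,\dots,u_{M+1}$ are all positive if and only if $4\mu\cos^2(\pi/(M+1))<1$.*

**Proof.** If $\mu\le1/4$, the characteristic roots $\lambda_1,\lambda_2$ are positive, and $u_j=\sum_{i=0}^{j-1}\lambda_1^i\lambda_2^{j-1-i}>0$. Otherwise $u_j=\mu^{(j-1)/2}\sin(j\vartheta)/\sin\vartheta$, where $\vartheta\in(0,\pi/2)$ and $4\mu\cos^2\vartheta=1$. Positivity then means $(M+1)\vartheta<\pi$. □

We can now prove the sufficient conditions.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, property (2.4) holds in each of the following cases:*

*(a) $n=1$ and $4\mu\cos^2(\pi/(M+1))<1$;*

*(b) $4\mu M<1$;*

*(c) $\mu<1/2$ and $2(n+1)\mu<(1-2\mu)^M$;*

*(d) $f$ is convex and $\mu(M-1)<1$.*

**Proof.** Call an index $T$ *high* if $f_T\ge R_\infty$. The index $0$ is high, any $M+1$ consecutive indices include a high one, and $f_T\to R_\infty$ along high indices. Suppose that (2.4) fails. By compactness,

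$$a_T\le c\quad\text{for every high index }T.\tag{3.7}$$

In each case we contradict Lemma 3.2.

(a) Here $q_j=B_j=\eta_{j-1}$ for $j\ge1$, so (3.1) and (3.2) give $a_{j+1}-a_j+\mu a_{j-1}\ge-c$. Let $T<T'$ be consecutive high indices, so that $T'-T\le M+1$. Define

$$W_j=u_{T'-j+1}a_j-\mu u_{T'-j}a_{j-1},\qquad T<j\le T'.$$

By (3.6) and Lemma 3.4,

$$W_{j+1}-W_j=u_{T'-j}(a_{j+1}-a_j+\mu a_{j-1})\ge-c.$$

Since $W_{T'}=a_{T'}\le c$, all $W_j$ are at most $c$. The coefficient $u_{T'-j+1}$ is positive, so $a_j\le c(1+a_{j-1})$. Starting from (3.7), at most $M$ applications of this inequality show that $\{a_k\}$ is bounded.

(b) Let $T'$ be any high index and put $A=A_{T'}$. Choose $k\le T'$ with $a_k=A$, and let $T$ be the first high index not smaller than $k$. Then $T\le T'$ and $T-k\le M$. By (3.2), (3.4) and (3.7),

$$A\le\sum_{j=k}^{T-1}p_j+c\le4\mu MA+c.$$

Thus $A$ is bounded independently of $T'$.

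(c) Keep the notation of (b). By (3.4), a number $\bar\Phi=2(n+1)\mu A+c$ bounds $\Phi_j$ for all $j\le T'$. Put $Z_j=a_j-\Phi_j+\bar\Phi\ge a_j$. Lemma 3.1 gives

$$Z_{j+1}\ge Z_j-2\mu a_j-c\ge(1-2\mu)Z_j-c,\qquad k\le j<T.$$

Since $Z_k\ge A$ and $Z_T\le\bar\Phi+c$, we obtain $(1-2\mu)^MA\le2(n+1)\mu A+c$. Again $A$ is bounded.

(d) Convexity and Assumption 3.2 imply $\|y_k\|^2\le Ls_k^Ty_k$. Hence

$$\nu_k\le L+2t_k\le c,\qquad \eta_k\ge\frac{\|y_k\|^2}{L\|s_k\|^2}.$$

If $k+1$ is high, then by (3.7) one of $\|g_k\|$ and $\|y_k\|$ exceeds a fixed positive number. The steps are bounded, so in either case $\eta_k^{-1}\le c$. The same bound holds if $k$ is high.

Let $T<T'$ be consecutive high indices, and put $S=\sum_{k=T}^{T'-1}p_k$. By (3.2) and (3.7), $a_k\le S+c$ for $T\le k<T'$. At most $M-1$ of these indices differ from both $T$ and $T'-1$. For them, (3.1) gives $\log\eta_k^{-1}\le\mu S+c$. The first inequality of (3.3) therefore yields

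$$\Phi_{T'}\le\Phi_T-\big(1-\mu(M-1)\big)S+c.$$

Summing over such intervals gives $\sum_{k<K}(a_k+p_k+\nu_k)\le cK$ for all high $K\ge1$. □

## 4. Counterexamples

We first prescribe the iterates and gradients and then interpolate a function. This is the usual approach to quasi-Newton counterexamples (see [2,13]), and corrections supported in disjoint balls are used, for instance, in [9]. Because of (1.2), our orbits must repeatedly escape from arbitrarily small gradients within $M$ steps.

We may take $\bar C=1$. Indeed, replacing $f(x)$ by $\bar C^{-2/\mu}f(\bar C^{1/\mu}x)$ turns a run with constant $1$ into a run with constant $\bar C$, with the same $B_k$ and $\alpha_k$.

A *state* consists of a gradient $-\gamma e$ and a positive definite matrix $B$, where $\gamma>0$, $\|e\|=1$ and $Be=qe$. Its unit step is $s=\sigma e$, with $\sigma=\gamma/q$. A *move* takes this step, prescribes the next gradient and applies (2.2), in such a way that a new state results. New quantities carry the subscript $+$.

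The *straight move* prescribes $g_+=-\gamma_+e$. It leaves $B$ unchanged on $e^\perp$ and gives

$$q_+=\gamma^\mu+\max\{0,(\gamma-\gamma_+)/\sigma\}.\tag{4.1}$$

When $n\ge2$, a second move can store a small eigenvalue for later use.

**Lemma 4.1.** *Let $e'\perp e$ be a unit vector with $Be'=be'$. Let $\eta,\tau$ satisfy $(\eta-\tau)(b-\tau)>0$ and one of the conditions*

$$\text{(i) }\ \tau=q+\gamma^\mu,\ \ \eta\ge\gamma^\mu;\qquad\qquad\text{(ii) }\ \eta=\gamma^\mu,\ \ \tau\ge q+\gamma^\mu.$$

*Prescribe $g_+=\sigma((\eta-\tau)e+we')$, where $w^2=\eta(\eta-\tau)(b-\tau)/\tau$ and the sign of $w$ is arbitrary. This is a move, and*

$$q_+=\frac{b\eta}\tau,\qquad \gamma_+^2=\sigma^2(\eta-\tau)(q_+-\tau).\tag{4.2}$$

*It changes $B$ only on the plane of $e,e'$, where the other eigenvalue of $B_+$ is $\tau$.*

**Proof.** We have $y=\sigma((\eta-\tau+q)e+we')$. In both cases (2.1) gives $t=\tau-q$, so $y^*=\sigma(\eta e+we')$. In the basis $e,e'$,

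$$B_+=\begin{pmatrix}\eta&w\\w&b+w^2/\eta\end{pmatrix}=\tau I+\frac{g_+g_+^T}{\sigma^2(\eta-\tau)}.$$

Thus $g_+$ is an eigenvector with eigenvalue $\tau+\gamma_+^2/(\sigma^2(\eta-\tau))$, and the other eigenvalue is $\tau$. Their product is $b\eta$, which proves (4.2). □

We say that *escapes of length $N$ exist* if the following holds. Let $\varepsilon>0$ be small, let $\ell\in[1/2,3/4]$, and take any state with $\gamma=\varepsilon$, $q\in[1,4]$ and $B=I$ on $e^\perp$. Then this state is the first of $N$ states, joined by moves and indexed by $i=1,\dots,N$, such that:

* (E1) $\sigma_N=\ell$, and the last matrix is the identity on $e_N^\perp$;
* (E2) $\gamma_i\ge\varepsilon/2$ for all $i$, and $\gamma_i+\gamma_{i+1}\le\kappa\sigma_i$ for $i<N$;
* (E3) some unit vector $v$ satisfies $v^Te_i\ge1/\kappa$ for all $i$;
* (E4) $\gamma_1,\dots,\gamma_N$ and $\sigma_1,\dots,\sigma_{N-1}$ tend to zero with $\varepsilon$.

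Here the constant $\kappa\ge1$ is independent of $\varepsilon$. All bounds and limits are required to be uniform in $\ell$ and in the first state.

**Lemma 4.2.** *Suppose that escapes of length $N\le M$ exist in $\mathbf R^n$. Let $B_0=I$ and $m(k)=\min\{k,M\}$. Then there are $f$ and $x_0$ satisfying Assumptions 3.1 and 3.2 such that $\alpha_k=1$ for all $k$ and $R_\infty$ is not a critical value of $f$.*

**Proof.** *The orbit.* Put $\ell_j=1/2+2^{-j-1}$. We construct points $z_0=x_0,z_1,\dots$, with a cycle of $N$ *low points* between $z_{j-1}$ and $z_j$. At $z_j$ the gradient will be a unit vector $e$, with

$$B=I\text{ on }e^\perp,\qquad Be=\hat qe,\qquad 1/\ell_j\le\hat q\le5/2.$$

At $z_0$ take any $e$, with $\hat q=1$.

Take the unit step from $z_{j-1}$, and prescribe the gradient $-\varepsilon_je$ at its end. This gives a state with

$$q=(1+\varepsilon_j)\hat q+1\in[1,4].\tag{4.3}$$

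Run an escape with $\ell=\ell_j$. Its $N$ states are the low points of cycle $j$. The step from the last one ends at $z_j$, where we prescribe the gradient $e_N$. Then $\hat q=(1+\gamma_N)/\ell_j+\gamma_N^\mu$, which lies in the required range for small $\varepsilon_j$. The first low point of cycle $j+1$ is displaced from the last one of cycle $j$ by $\Delta e_N$, where

$$\Delta=\ell_j-1/\hat q,\qquad \gamma_N/4\le\Delta\le\gamma_N+\gamma_N^\mu.$$

Let $\omega_j=\Delta+\sum_{i\le N}\gamma_i+\sum_{i<N}\sigma_i$ for cycle $j$. Fix a sufficiently small $\theta>0$. By (E4), the $\varepsilon_j$ can be chosen successively so that

$$\omega_j\le\theta2^{-j},\qquad \omega_{j+1}\le\theta\varepsilon_j.$$

The low points then converge, and we move their limit to the origin. Those of cycle $j$ have norm at most $2\omega_j$. Hence

$$\big|\,\|z_j\|-\ell_j\big|\le2\theta2^{-j},\tag{4.4}$$

and the gradient prescribed at $z_j$ is $z_j/\|z_j\|+O(\theta2^{-j})$.

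Any two low points $x,x'$, with gradient norms $\gamma,\gamma'$, satisfy

$$\|x-x'\|\ge\frac{\max\{\gamma,\gamma'\}}{8\kappa^2}.\tag{4.5}$$

Within one cycle, this follows from (E2) and (E3) by projecting onto $v$. The same projection shows that a low point of cycle $j$ is at distance at least $\gamma/(4\kappa^2)$ from the first low point of cycle $j+1$. All later low points are within $2\theta\varepsilon_j$ of that point, and their gradient norms are at most $\theta\varepsilon_j$. Since $\gamma\ge\varepsilon_j/2$, (4.5) follows for small $\theta$.

*The function.* Let $\zeta=(1-\delta)/8$ and

$$F(x)=\int_0^{\|x\|}\min\{1,\max\{0,u/\zeta-1\}\}\,du.$$

Then $F=0$ for $\|x\|\le\zeta$, and $F(x)=\|x\|-3\zeta/2$ for $\|x\|\ge2\zeta$. Take a smooth function $\chi$ supported in the unit ball and equal to $1$ near $0$. Denote the prescribed points and gradients by $x_k$ and $g_k$, and define

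$$f(x)=F(x)+\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)\big(g_k-\nabla F(x_k)\big)^T(x-x_k).$$

Here $r_k=\|g_k\|/(20\kappa^2)$ at low points, and $r_k=2^{-j-4}$ at $z_j$.

By (4.4) and (4.5), the supports are disjoint. The ratios $\|g_k-\nabla F(x_k)\|/r_k$ are bounded, so the summands have uniformly bounded Hessians. The summands and their gradients also tend uniformly to zero. Therefore $f$ has a Lipschitz gradient and bounded level sets, and $f(x_k)=F(x_k)$, $\nabla f(x_k)=g_k$.

*The line search.* The step from $z_j$ has $-g_k^Ts_k=1/\hat q\le\ell_j$ and ends at a low point, where $f=0$. It is accepted because

$$f(z_j)-\delta\ell_j\ge(1-\delta)/2-3\zeta/2-2\theta\ge(1-\delta)/4.$$

At a low point of cycle $j$ we have $R_k\ge f(z_{j-1})$, since $N\le M$. The step from it has $-g_k^Ts_k\le\theta2^{-j}$. By (4.4), the new value is at most

$$f(z_j)\le f(z_{j-1})-(1/2-6\theta)2^{-j}.$$

So this step is accepted too, and the prescribed sequence is the run of Algorithm 2.1.

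Finally, $R_\infty=1/2-3\zeta/2$. For $\|x\|\ge2\zeta$ we have $\|\nabla f(x)\|\ge1-O(\theta)$. For $\|x\|\le2\zeta$ we have $f(x)\le\zeta/2+O(\theta)<R_\infty$. Hence $R_\infty$ is not a critical value. □

**Lemma 4.3.** *Let $\mu>1/4$, and let $N\ge1$ be the least integer with $u_{N+1}\le0$. Then escapes of length $N$ exist in every dimension.*

**Proof.** We use only straight moves, so (E3) holds with $v=e$, and $B$ stays the identity on $e^\perp$.

If $\mu\ge1$, then $N=2$. Take

$$\gamma_2=(1-\xi)\varepsilon,\qquad \xi=\frac{\varepsilon-\ell\varepsilon^\mu}{\varepsilon+\ell q_1}\in(0,2\varepsilon].$$

By (4.1), $q_2=\varepsilon^\mu+\xi q_1$, so $\sigma_2=\ell$. Conditions (E2) and (E4) follow from $\sigma_1=\varepsilon/q_1$.

If $\mu<1$, then $N\ge3$ and $1=u_1=u_2>\dots>u_N>0$. Take

$$\gamma_i=\varepsilon^{u_i}\quad(i<N),\qquad \gamma_N=\ell\gamma_{N-1}^\mu.$$

For small $\varepsilon$ these numbers are nondecreasing, so $q_{i+1}=\gamma_i^\mu$. Thus $\sigma_i=\varepsilon^{u_{i+1}}$ for $2\le i<N$, and $\sigma_N=\ell$. Moreover, $u_{N+1}\le0$ means $\mu u_{N-1}\ge u_N$, which gives $\gamma_N\le\sigma_{N-1}$. Conditions (E1)–(E4) follow. □

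**Lemma 4.4.** *Let $r$ be an integer with $1\le r\le n-1$ and $(2r+1)\mu+\mu^2<1$. Then escapes of length*

$$N=3r+3+\Big\lceil\frac1\mu\log\frac1{r\mu}\Big\rceil\tag{4.6}$$

*exist in $\mathbf R^n$.*

**Proof.** Note that $\mu<1/3$. We write $X\asymp Y$ if $X/Y$ stays between two positive constants as $\varepsilon\to0$. The escape has four stages.

*Stage 1: storing $r$ small eigenvalues.* Choose $r$ orthonormal vectors perpendicular to the initial $e$. For each such vector $e'$ in turn, make two moves.

First make a straight move with $\gamma_+=\gamma=\varepsilon$, after which $q=\varepsilon^\mu$ and $\sigma=\varepsilon^{1-\mu}$. Then apply Lemma 4.1(i) with $b=1$ and $\tau=2\varepsilon^\mu$, taking $\eta>\tau$ such that

$$(\eta-\tau)(\eta/\tau-\tau)=\varepsilon^{2\mu}.$$

Such an $\eta$ exists and satisfies $\eta-\tau\le2\varepsilon^{2\mu}$. By (4.2), $\gamma_+=\varepsilon$ and $q_+\to1$. Choosing $w<0$ gives $e_+=e'+o(1)$. The vectors not yet used are unaffected.

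After these $2r$ moves, the restriction of $B$ to $e^\perp$ has $r$ eigenvalues $2\varepsilon^\mu$, and its other eigenvalues are $1$.

*Stage 2: slow growth of the gradient.* Put $J=1+\lceil\mu^{-1}\log(1/(r\mu))\rceil\ge2$, and let $\lambda\in[1-\mu,1]$ be chosen below. Make $J$ straight moves, the $i$th with $\gamma_+=\varepsilon^{\lambda^{i-1}}$. After each of them $q\le\gamma^\mu$, so $\sigma\ge\gamma^{1-\mu}\ge\gamma^\lambda$, as (E2) requires. The steps tend to zero because $\lambda>\mu$.

The stage ends with $\gamma=\varepsilon^{h_{-1}}$ and $\sigma=\varepsilon^{h_0}$, where $h_{-1}=\lambda^{J-1}$ and $h_0=\lambda^{J-2}(\lambda-\mu)$. Define

$$h_{i+1}=h_i-\mu h_{i-1}-\mu,\qquad 0\le i<r.\tag{4.7}$$

For $\lambda=1$, induction gives $1\ge h_i\ge1-(2i+1)\mu>\mu^2$ for $0\le i\le r$. For $\lambda=1-\mu$ we have $h_0<\lambda^{J-1}\le r\mu$, so $h_0,\dots,h_r$ cannot all be positive. By continuity, we can fix $\lambda$ with $\min_{0\le i\le r}h_i=\mu^2$. Then (4.7) shows that the $h_i$ decrease and that

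$$h_r=\mu^2,\qquad h_{r-1}>\mu.\tag{4.8}$$

*Stage 3: using the stored eigenvalues.* Apply Lemma 4.1(ii) to each stored eigenvalue $b=2\varepsilon^\mu$ in turn, with $\tau=1$ and $\eta=\gamma^\mu$. This is allowed as long as $q,\gamma\to0$, and it gives

$$q_+=2\varepsilon^\mu\gamma^\mu,\qquad \gamma_+=(1+o(1))\sigma,\qquad e_+=e+o(1).$$

By induction and (4.7), after $i$ such moves we have $\gamma\asymp\varepsilon^{h_{i-1}}$ and $\sigma\asymp\varepsilon^{h_i}$. Hence all $r$ moves are allowed. Each replaces a stored eigenvalue by $1$, so at the end $B=I$ on $e^\perp$.

*Stage 4: preparing the long step.* Make one straight move with $\gamma_+=\ell\gamma^\mu$. For small $\varepsilon$ we have $\gamma_+\ge\gamma$, and (4.8) gives $\gamma_+=o(\sigma)$. By (4.1), $q_+=\gamma^\mu$, so $\sigma_+=\ell$.

We have made $3r+J+1=N-1$ moves. Since $q\le4$ throughout, the estimates above give (E1), (E2) and (E4). Every direction $e_i$ is within $o(1)$ of the initial direction or of one of the $r$ vectors chosen in Stage 1. The normalized sum of these $r+1$ orthonormal vectors satisfies (E3). □

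**Theorem 4.1.** *Let $\bar C,\delta,\rho$ be arbitrary, $B_0=I$ and $m(k)=\min\{k,M\}$. Suppose that*

*(a) $4\mu\cos^2(\pi/(M+1))\ge1$, or*

*(b) $M$ is at least the number (4.6) for some $r$ as in Lemma 4.4.*

*Then there are $f$ on $\mathbf R^n$ and $x_0$, satisfying Assumptions 3.1 and 3.2, such that every unit step is accepted and $\limsup f_k$ is not a critical value of $f$. If $\mu\ge1$ and $M\ge2$, then $f$ can be taken convex with a unique minimizer.*

**Proof.** The first assertion follows from Lemma 3.4 and Lemmas 4.2–4.4.

For the second, take the orbit of Lemma 4.2 with $n=1$, $e=1$ and the escapes of length $2$ from Lemma 4.3. The low points increase to $0$, and their prescribed derivatives increase strictly to $0$. Define $f'$ by linear interpolation between consecutive low points, as a constant to the left of the first one, and as $\min\{1,x/(3\zeta)\}$ for $x\ge0$. Put $f(0)=0$.

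The function $f'$ is nondecreasing, vanishes only at $0$, and is Lipschitz by (4.5). Thus $f$ is convex with a unique minimizer and bounded level sets. The values and derivatives at the $z_j$ are the same as in Lemma 4.2, and the values at the low points are $O(\theta^2)$. The verification of the line search therefore applies, and $R_\infty>0=\min f$. For $n>1$, add half the sum of squares of the other coordinates. □

**Remark 4.1.** In the experiments of [15], the term $\bar C\|g_k\|^\mu$ is dropped when the gradient is not small. In our examples this only removes the last summand of (4.3), so they cover that variant as well.

Combining the two theorems gives the main result.

**Theorem 4.2.** *(a) For $n=1$, a memory $M\ge1$ is safe if and only if $4\mu\cos^2(\pi/(M+1))<1$.*

*(b) Let $n\ge2$, $0<\mu\le1/4$ and $\Lambda=\log(2+1/(n\mu))$. Every $M<\Lambda/(9\mu)$ is safe, and every $M\ge6\Lambda/\mu$ is unsafe. Moreover, $M_n(\mu)\le6\Lambda/\mu$.*

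*(c) For fixed $n\ge2$ and $\mu\to0$,*

$$\Big(\frac12-o(1)\Big)\frac1\mu\log\frac1\mu\le M_n(\mu)\le(1+o(1))\frac1\mu\log\frac1\mu.$$

**Proof.** Part (a) follows from Theorems 3.1(a) and 4.1(a).

For (b), put $X=1/(n\mu)$. We have $2(n+1)\le3n$ and $1-2\mu\ge\exp(-3\mu)$. By Theorem 3.1(b) and (c), an unsafe $M$ satisfies

$$\mu M\ge\max\Big\{\frac14,\ \frac13\log\frac X3\Big\}\ge\frac\Lambda9.$$

The last inequality follows from the first term when $X\le7$ and from the second when $X\ge7$.

Conversely, take $r=\min\{n-1,\lfloor1/(4\mu)\rfloor\}$. This is admissible in Lemma 4.4, and $1/(r\mu)\le\max\{8,2X\}\le(2+X)^3$. The number (4.6) is thus at most $(7/4+3\Lambda)/\mu\le6\Lambda/\mu$.

Part (c) follows from Theorem 3.1(c), and from Theorem 4.1(b) with $r=1$. □

For $n=1$, the memory $M$ is safe exactly when $\mu$ is below the following value.

| $M$ | 1 | 2 | 3 | 4 | 5 | $M\to\infty$ |
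|---|---|---|---|---|---|---|
| Critical $\mu$ | $\infty$ | $1$ | $1/2$ | $(3-\sqrt5)/2$ | $1/3$ | $\downarrow1/4$ |

## 5. Conclusions

The shift exponent and the memory of the nonmonotone MBFGS method cannot be chosen independently if the reference value is to reach a critical value. We have found the exact relation in one variable, and its order in every higher dimension for $\mu\le1/4$. The two cases differ because a second variable lets the matrix keep a small eigenvalue while the gradient grows again. For convex functions, memory $1$ gives $f_k\to\min f$ for every $\mu$, and memory $2$ guarantees this exactly when $\mu<1$, in every dimension.

Since (1.2) always holds, a stopping test on $\|g_k\|$ is still eventually met. What can fail is the quality of late iterates. Our examples use specially constructed functions and starting points, so they do not show how often this happens. The sharp constants for $n\ge2$ remain open, as does the convex case with $M\ge3$ and $1/(M-1)\le\mu<1$.
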